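# Neighborhood selection for an arbitrary stationary Gaussian field observed on a window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the kriging predictor of a stationary Gaussian field on $\mathbb Z^d$ from $n\ge1$ copies observed on a box of $N$ nodes. Verzelen proved an oracle inequality for this problem on a torus. It involves nested neighborhoods, an unspecified leading constant, and a penalty proportional to the largest eigenvalue of the covariance. We prove an oracle inequality on non-toroidal windows that holds for every spectral measure. The estimator needs no information on the field and competes with neighborhoods $m$ of any shape. Its prediction error exceeds theirs by a fraction of order $|m|/(nN)$, up to logarithms and a bound on the competing filters. We show that conditional least squares does not have this property. When the largest eigenvalue is known, we also obtain the original inequality with leading constant one, on tori and on windows.

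**Key-words:** Gaussian field, Gaussian Markov random field, model selection, oracle inequality, edge effects.

## 1 Introduction

Let $X$ be a centered stationary Gaussian field, of which $n$ independent copies are observed on a rectangular lattice $\Lambda$ with $N$ nodes. We want to estimate the coefficients of the best predictor of $X[0]$ from the other variables. The case $n=1$ is the usual one in spatial statistics. A standard method chooses a neighborhood $m$ and fits a Gaussian Markov random field (GMRF) by conditional least squares (CLS), following Besag [3].

For time series, the choice of $m$ is an order selection problem, studied by Shibata [14] and by Ing and Wei [5] for regular autoregressions. Lerasle and Takahashi [10] obtained oracle inequalities for discrete fields observed many times. For Gaussian fields, the reference result is due to Verzelen ([15], and [16, Theorem 3.1]); see also the survey of Arlot [1, Sect. 4.5]. Suppose that $\Lambda$ is a square torus, that the neighborhoods are discs, and that the eigenvalues of the fitted partial correlation matrices are at most $\rho$. Let $\Sigma$ be the covariance matrix of the field on $\Lambda$ and $d_m$ the dimension of model $m$. For $K$ large enough, penalized CLS satisfies

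$$
\text{risk}\le L(K)\inf_m\big[\text{bias}(m)+\operatorname{pen}(m)\big]
\quad\text{if}\quad
\operatorname{pen}(m)\ge K\rho^2\varphi_{\max}(\Sigma)\frac{d_m+1}{nN}.\tag{1}
$$

This bound has two main limitations. First, data usually come from a window of a field on $\mathbb Z^d$, and nonasymptotic bounds in that setting are left open in [16, Sect. 5]. We know of no later solution. Second, the largest eigenvalue $\varphi_{\max}(\Sigma)$ is unknown, and it can be arbitrarily large compared with the prediction error. The two difficulties reinforce each other. On a torus, distinct frequencies give independent Fourier coefficients, up to conjugation. On a window, one strong frequency contaminates all the others.

Our results are the following.

- We build an estimator that satisfies an oracle inequality on a window for **every** stationary Gaussian field. Neither the estimator nor the bound involves $\varphi_{\max}(\Sigma)$, and the neighborhoods need not be nested (Theorem 3.1).
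- We show that the CLS estimator admits no such bound, even in a fixed two-dimensional model (Proposition 3.2).
- With the penalty in (1), we prove that the bias can be given the constant one, both on a torus and on a window (Theorem 3.3).

Several tools come from elsewhere. Commuting data-driven filters is a central device in the denoising theory of Juditsky and Nemirovski [6] and Ostrovskii [12]. They recover the observed signal in white noise, whereas our loss concerns an independent copy of the field. Averaging over a single random amplitude recalls Wegner's estimate [17]. We select a filter by the exponential mechanism of McSherry and Talwar [11], and use its stability in the spirit of Dwork *et al.* [4]. Comparing with a point between the estimator and the oracle is a known way to obtain sharp constants [2, 8, 9].

Section 2 describes the procedures and Section 3 states the results. Their limitations are discussed in Section 4. All proofs are in Section 5.

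We use the following notation. We set $M=nN$. A filter $b$ has coefficients $b[t]$ and symbol $b(\omega)=\sum_t b[t]e^{-it\cdot\omega}$. We write $\|b\|_1=\sum_t|b[t]|$ and $\|b\|_\infty=\sup_\omega|b(\omega)|$. The identity filter is $\delta_0$. Integrals with no specified measure are taken against the uniform probability on $(\mathbb R/2\pi\mathbb Z)^d$.

## 2 Neighborhood selection on a window

### 2.1 Filters and prediction loss

Let $\mu$ be the spectral measure of $X$, which may be any finite symmetric measure. We observe independent copies $X_1,\dots,X_n$ on a box $\Lambda$ with sides $p_1,\dots,p_d$.

A predictor with coefficients $\theta'$ is represented by its *residual filter* $a=\delta_0-\theta'$, which is real and even with $a[0]=1$. Its prediction error and its loss are

$$
R(a)=\mathbb E\,(a*X)[0]^2=\int a^2\,d\mu,\qquad l(a)=R(a)-\sigma^2,
$$

where $\sigma^2=\operatorname{Var}(X[0]\mid X[t],\,t\ne0)$. This is the loss $l(\theta',\theta)$ of [16]. The definitions extend to continuous even symbols with $\int a=1$, since these are uniform limits of their Fejér means.

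Fix $\rho\ge1$ and a closed convex set $\mathcal A\ni\delta_0$ of residual filters satisfying $\|a\|_\infty\le\rho$. A neighborhood $m$ is a finite symmetric set that does not contain $0$. We let $\mathcal A_m$ be the set of elements of $\mathcal A$ supported in $m\cup\{0\}$, $d_m$ its dimension, and $a_m$ a minimizer of $R$ on it. The models of [16] correspond to $\mathcal A=\{0\le a(\omega)\le\rho\}$.

Let $\mathcal M$ be a collection of neighborhoods, and let $W\subset\Lambda$ satisfy $W+m\subset\Lambda$ for all $m\in\mathcal M$. The CLS criterion is

$$
\gamma(a)=\frac1{n|W|}\sum_{i=1}^n\sum_{t\in W}(a*X_i)[t]^2 .
$$

The penalized CLS estimator minimizes $\gamma(a)+\operatorname{pen}(m)$ over $m\in\mathcal M$ and $a\in\mathcal A_m$. On a torus, we take $W=\Lambda$ and evaluate symbols at the Fourier frequencies.

### 2.2 Description of the new procedure

The procedure splits the residuals into frequency bands and bounds the influence of each band. It then removes the bands in which the selected filter leaves large residuals. It depends on $\mathcal A$ and on a numerical constant $K$.

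Assume that all $p_i\ge11$. Put $r_i=\lfloor(p_i-1)/10\rfloor$ and $sB=\prod_i\{-sr_i,\dots,sr_i\}$, with $B=1B$. After a translation, $5B\subset\Lambda$. We use **all** neighborhoods $m\subset B$.

**Frequency bands.** Let $h=\lceil(K+1)\log M\rceil$, $J_i=\lceil r_i/h\rceil$ and $J=\prod_iJ_i$. Tile the frequency domain by a regular grid of $J$ cells with sides $2\pi/J_i$, one of them centered at $0$. For a cell $c$, let $c^+$ be the concentric closed box three times as wide, and set $I_c=c^+\cup(-c^+)$. Let $\kappa_c$ be the convolution of $\mathbf 1_c$ with the probability density proportional to

$$
\prod_i\left(\frac{\sin(J_i\omega_i/2)}{J_i\sin(\omega_i/2)}\right)^{2h}.
$$

The $i$-th factor is a nonnegative trigonometric polynomial of degree at most $r_i$ that equals $1$ at $0$. Its mean is therefore at least $1/(2r_i+1)$. It is at most $4^{-h}$ when $2\pi/J_i\le|\omega_i|\le\pi$. Hence

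$$
\sum_c\kappa_c=1,\qquad \int\kappa_c=\frac1J,\qquad \kappa_c\le M^{-K}\ \text{ outside }c^+ .\tag{2}
$$

By the Fejér–Riesz theorem in each coordinate [13, Sect. 53], $\kappa_c=|\psi_c|^2$ for a complex filter $\psi_c$ supported in $\prod_i\{0,\dots,r_i\}$.

Form $G=\lfloor n/\nu\rfloor$ disjoint groups of $\nu=\min(n,3)$ copies. A *channel* $j$ is a pair made of a cell $c$ and a group. There are $T=JG$ channels. We put $\kappa_j=\kappa_c/G$ and

$$
S_j(a)=\frac1{\nu G|3B|}\sum_{i\in\text{group}}\ \sum_{t\in3B}\big|(\psi_c*a*X_i)[t]\big|^2 .
$$

Then $\mathbb ES_j(a)=\int\kappa_ja^2d\mu$, so that $\sum_jS_j(a)$ is unbiased for $R(a)$.

**Criterion.** Set

$$
\Gamma=T/\rho,\qquad L_1=K\log M,\qquad L=K^3\log^2M,
$$
$$
x_m=K^2(|m|+1)\log M,\qquad \operatorname{pen}_K(m)=KLx_m .
$$

A *scale* is a number $\tau\in2^{\mathbb Z}$. At scale $\tau$, we define

$$
\ell_\tau(a)=\sum_j\min\{S_j(a)/\tau,\,L\},\qquad 
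\operatorname{Crit}_\tau(m,a)=\ell_\tau(a)+\operatorname{pen}_K(m).
$$

**Candidates.** Draw independent uniform variables $U_i[t]$ on $[0,1]$. With $\lambda=M^K\sqrt\tau$, round the data to $X_i^\tau[t]=\lambda\lfloor X_i[t]/\lambda+U_i[t]\rfloor$. Write $|b*X|=\max_{i\le n,\,t\in4B}|(b*X_i)[t]|$ and define the norm $\|b\|_\tau=\|b\|_1+|b*X^\tau|/\lambda$. Since rounding moves each value by at most $\lambda$,

$$
|b*X|\le\lambda\|b\|_\tau\le|b*X|+2\lambda\|b\|_1 .\tag{3}
$$

Let $\mathcal N_{\tau,m}$ be a maximal $M^{-K-3}$-separated subset, for this norm, of the convex set $\mathcal D_{\tau,m}=\{a\in\mathcal A_m:\|a\|_\tau\le3M^2\}$. It is chosen by a fixed rule that uses only $X^\tau$. The *candidates* at scale $\tau$ are the pairs $(m,a)$ with $a\in\mathcal N_{\tau,m}$. Let $\Phi_\tau$ be their smallest criterion value, with $\Phi_\tau=\infty$ if there is no candidate.

**Algorithm 2.1.** If $\operatorname{pen}_K(\emptyset)>\Gamma/4$, return $\delta_0$. Otherwise:

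0. If some $a\in\mathcal A$ supported in $B$ has $|a*X|=0$, set $\hat a=a$ and $w=1$, and go to step 4.
1. Draw $u$ uniformly on $[1,2]$. Let $\hat\tau$ be the smallest scale with $\Phi_\tau\le u\Gamma$.
2. Draw a candidate $(\hat m,\hat a)$ from the law $p_{\hat\tau}\propto\exp(-\operatorname{Crit}_{\hat\tau}/L)$. If its criterion exceeds $3\Gamma$, replace it by a minimizer.
3. Discard the channels with $S_j(\hat a)>L_1\hat\tau$. If $n=1$, also discard those with $c^+\cap(-c^+)\neq\emptyset$, which we call *exceptional*. Put $w=\sum_{j\text{ kept}}\kappa_j$.
4. Put $g=\operatorname{sign}(w\hat a)\,(|w\hat a|-1/M)_+$ and return the symbol
$$\tilde a(\omega)=\frac{g(\omega)+g(-\omega)}{2\int g}.$$

If step 0 does not apply, compactness and (3) show that there is no candidate at small scales. We check in Section 5 that large scales pass the test of step 1 and that $\int g\ge1/2$. If all symbols in $\mathcal A$ are nonnegative, so is $\tilde a$.

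## 3 Theoretical results

Expectations include the randomization of the algorithm.

**Theorem 3.1.** *Let $K\ge K_0(d)$. There is a constant $C(d,K)$ with the following property. Let $X$ be any centered stationary Gaussian field on $\mathbb Z^d$, and put*

$$
\varepsilon_m=C(d,K)\,\rho\,\frac{(|m|+1)\log^{d+3}(nN)}{nN}.
$$

*If $n\ge3$, the output of Algorithm 2.1 satisfies*

$$
\mathbb E\,l(\tilde a)\le\inf_{m\subset B:\ \varepsilon_m\le1}\Big[(1+\varepsilon_m)\,l(a_m)+\varepsilon_m\sigma^2\Big].\tag{4}
$$

*For every $n\ge1$, the same bound holds for $\mathbb E[l(\tilde a)\mathbf 1_\Omega]$, where $\Omega$ is an event of probability at least $1-(nN)^{-10}$.*

Three comments are in order.

- The field may have long memory, poles or atoms in its spectrum, or a singular covariance. The factor $\rho^2\varphi_{\max}(\Sigma)$ of (1) is replaced by $\rho\sigma^2$ times a power of $\log(nN)$.
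- For example, take $d=2$ and $\mathcal A=\{0\le a\le2\}$. For a GMRF with $\|\theta\|_1<1$ and $s$ neighbors located anywhere in $B$, the bound is of order $\sigma^2(s+1)\log^5(nN)/(nN)$. This is uniform as $\|\theta\|_1\to1$. For $\theta\ge0$, the bound (1) instead diverges like $(1-\|\theta\|_1)^{-1}$.
- The theorem also covers the torus. Extend the field periodically, and replace $\int g$ in step 4 by the average of $g$ over the Fourier frequencies. The proof uses this integral only in (6) below, which is unchanged.

The next result explains why we modify CLS. Let $e_1$ be the first basis vector.

**Proposition 3.2.** *Let $n=1$, $m=\{\pm e_1,\pm2e_1\}$ and $\mathcal A=\{0\le a\le\rho\}$ with $\rho\ge3$. Fix a sufficiently large cubic window, and take $W=\{t\in\Lambda:t+m\subset\Lambda\}$. There is a family of stationary Gaussian fields, indexed by small $\delta>0$, with $R(a_m)\le2$, such that the minimizer $\hat a$ of $\gamma$ on $\mathcal A_m$ satisfies*

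$$\liminf_{\delta\to0}\mathbb P\big(R(\hat a)>y\big)\ge1/5\qquad\text{for every }y.$$

If one accepts a dependence on $\varphi_{\max}(\Sigma)$, then CLS does work on windows, with no logarithmic loss.

**Theorem 3.3.** *Let $\Lambda$ be a torus or a window, and let $n\ge1$. Assume that $\mathcal M$ is closed under unions and that $\operatorname{pen}(m\cup m')\le\operatorname{pen}(m)+\operatorname{pen}(m')$. Let $\sum_{m\in\mathcal M}e^{-\Delta_m}\le1$, and assume that*

$$
\operatorname{pen}(m)\ge1120\,\rho^2\varphi_{\max}(\Sigma)\frac{d_m+1+\Delta_m}{n|W|}.
$$

*Then the penalized CLS estimator $\hat a$ satisfies*

$$\mathbb E\,l(\hat a)\le\inf_{m\in\mathcal M}\big[l(a_m)+2\operatorname{pen}(m)\big].$$

For nested discs, both structural assumptions are automatic and one can take $\Delta_m=d_m+1$. Theorem 3.3 therefore contains (1), up to the value of the universal threshold on $K$.

## 4 Discussion

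Theorem 3.1 shows that neighborhood selection on a window needs neither mixing nor a bound on the spectrum. Theorem 3.3 shows that edge effects do not change the rate in (1) as long as $|W|$ is comparable to $N$.

Algorithm 2.1 is of theoretical interest only. Its constants are large, it searches exponentially many candidates, and its output generally has infinite support. As in (1), the user chooses $\rho$. We do not claim that the factor $\rho\log^{d+3}(nN)$ is optimal. We also do not know whether the event $\Omega$ can be removed when $n\le2$.

## 5 Proofs

For a symmetric Borel set $E$, let $X^E$ be the spectral component of $X$ carried by $E$. Components carried by disjoint sets are independent.

In Sections 5.1 and 5.2, $C$ denotes constants that depend only on $d$, and $K$ is large in terms of $d$. Put $\chi=14^d$. Each $I_c$ meets at most $\chi$ of the sets $I_{c'}$, itself included, and there are at most $\chi$ exceptional channels.

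### 5.1 Proof of Theorem 3.1

Fix $m_*$ with $\operatorname{pen}_K(m_*)\le\Gamma/4$, and write $a_*=a_{m_*}$ and $R_*=R(a_*)$. Then $4L\le\Gamma\le T\le M$ and $\rho\le M$. Every $a\in\mathcal A$ supported in $B$ has $\|a\|_1\le\rho\sqrt N\le M^2$. We shall find $\Omega$ with $\mathbb P(\Omega^c)\le M^{-10}$ and

$$
\mathbb E[R(\tilde a)\mathbf 1_\Omega]\le R_*\big(1+C\operatorname{pen}_K(m_*)/\Gamma\big),\tag{5}
$$

and then remove the indicator when $n\ge3$. Since $T\ge M/(6(20h)^d)$ and $\sigma^2\le R_*$, the theorem follows by taking for $m_*$ a minimizer in (4).

**Step 1: frequencies of large mass.** Let $k$ be the number of discarded channels. Since the criterion is at most $3\Gamma$, we have $k\le3\Gamma/L_1+\chi$. By (2),

$$
\int g\ge1-\frac{k\rho}T-\frac1M\ge1-\frac{k+1}\Gamma\ge\frac12 .\tag{6}
$$

For any real $\tau>0$, let $\mathcal U_\tau$ be the set of $\omega$ for which there exist a group and a real even filter $b$ supported in $2B$ such that

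$$
\|b\|_1\le M^2,\qquad|b(\omega)|\ge M^{-2},\qquad\max_{i\in\text{group},\,t\in2B}|(b*X_i)[t]|\le M\sqrt\tau .
$$

These sets are symmetric and increase with $\tau$.

We claim that $g$ vanishes outside $\mathcal U_{\hat\tau}$. If $g(\omega)\ne0$, some kept channel $j$ has $\kappa_c(\omega)|\hat a(\omega)|\ge M^{-2}$. Take $b=(\kappa_c(\cdot)+\kappa_c(-\,\cdot))\hat a$. Then $|b(\omega)|\ge M^{-2}$ and $\|b\|_1\le2\rho\sqrt N\le M^2$. As $\kappa_c=|\psi_c|^2$ and $\sum_t|\psi_c[t]|^2\le1$, the Cauchy–Schwarz inequality bounds the maximum above by $2\sqrt{MS_j(\hat a)}\le M\sqrt{\hat\tau}$. This proves the claim. By convexity and the symmetry of $\mu$,

$$
R(\tilde a)\le\Big(\int g\Big)^{-2}\int g^2d\mu\le M^3\mu(\mathcal U_{\hat\tau}).\tag{7}
$$

**Lemma 5.1.** *Let $A_0=21d+18$. For all $\tau>0$ and $y\ge1$, there is a deterministic symmetric set $H$ with*

$$\mu(H^c)\le yM^{A_0}\tau\quad\text{and}\quad\mathbb P(\mathcal U_\tau\cap H\ne\emptyset)\le y^{-\nu/2}.$$

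If step 0 of the algorithm applies, $g$ vanishes outside $\bigcap_\tau\mathcal U_\tau$. By the lemma, $R(\tilde a)=0$ almost surely on this event. This settles the case $R_*=0$, so we assume that $R_*>0$.

Put $A=4A_0+16$ and $\tau_-=M^{-3A}R_*$. Apply the lemma with $y=M^{2A}$, once at $\tau=R_*$ and once at $\tau=\tau_-$. We obtain a set $H$, fixed from now on, such that

$$
\mu(H^c)\le M^{3A}R_*=M^{6A}\tau_- ,\tag{8}
$$

and an event $\Omega_2$ of probability at least $1-2M^{-A}$ on which

$$
\mathcal U_{R_*}\cap H=\emptyset,\qquad M^3\mu(\mathcal U_{\tau_-})\le R_*/M .\tag{9}
$$

**Step 2: the selected scale.** We record two properties of the candidates. First, a volume comparison gives $|\mathcal N_{\tau,m}|\le M^{(K+6)(|m|+1)}$. There are at most $M^s$ neighborhoods of size $s$, so

$$
\sum_m|\mathcal N_{\tau,m}|\,e^{-x_m}\le M^{-K}.\tag{10}
$$

Second, $S_j(b)^{1/2}\le\sqrt M\,|b*X|$, and the map $y\mapsto\min(\|y\|^2,L)$ is $2\sqrt L$-Lipschitz. By (3), moving from $a\in\mathcal D_{\tau,m}$ to its nearest point in $\mathcal N_{\tau,m}$ changes $\ell_\tau$ by at most $2T\sqrt L\,M^{-5/2}\le1$. Thus

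$$
\Phi_\tau\le\ell_\tau(a)+\operatorname{pen}_K(m)+1\qquad\text{for all }a\in\mathcal D_{\tau,m}.\tag{11}
$$

By (3) again, $\mathcal D_{\tau,m}$ contains every $a\in\mathcal A_m$ with $|a*X|\le\lambda$.

Let

$$V=\sum_jS_j(a_*)+M^{-1}\sum_{i\le n,\,t\in4B}(a_**X_i)[t]^2 .$$

Then $\mathbb EV\le2R_*$ and $|a_**X|^2\le MV$. By (11), every scale $\tau\ge4V/\Gamma$ has $\Phi_\tau\le\Gamma$. Hence $\hat\tau\le8V/\Gamma\le V$.

Let $\tau'$ be the smallest scale $\tau\ge\tau_-$ with $\Phi_\tau\le u\Gamma$. Draw $(m',a')$ from $p_{\tau'}$, using the same draw as the algorithm when $\hat\tau=\tau'$. We have

$$
\tau'\le8V/\Gamma+2\tau_-,\qquad\mathbb E\tau'\le18R_*/\Gamma .\tag{12}
$$

We also set $\tau_+=10KR_*\log M/\Gamma$, which is at most $R_*$.

**Step 3: conditioning on the large frequencies.** Let $\mathcal H$ be the $\sigma$-field generated by the $X_i^H$ and the $U_i$. Define $S_j^0$ like $S_j$, with $X_i$ replaced by $X_i^H+X_i^{I_c\setminus H}$, and define $\ell^0_\tau$ from the $S_j^0$. Given $\mathcal H$, the function $S_j^0$ depends only on $\xi_j=(X_i^{I_c\setminus H})_{i\in\text{group}}$. Put

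$$
q_j(a)=\int_{I_c\setminus H}\kappa_ja^2d\mu,\qquad Q_j(a)=\mathbb E[S_j^0(a)\mid\mathcal H],
$$
$$
\Psi(\tau,a)=\sum_j\mathbb E\big[\min\{S_j^0(a)/\tau,\,L/4\}\mid\mathcal H\big].
$$

Then $q_j\le Q_j$ and $\mathbb E\sum_jQ_j(a_*)\le R_*$.

A *triple* $(\tau,m,a)$ consists of a scale in $[\tau_-,\tau_+]$ and a candidate built from the rounding of $X^H$ instead of $X$. The set of triples is $\mathcal H$-measurable.

Let $\Omega_0$ be the event on which the following two conditions hold:

- the roundings of $X$ and $X^H$ agree at all scales $\tau\ge\tau_-$;
- $|S_j(a)^{1/2}-S_j^0(a)^{1/2}|\le M^{-2}\sqrt{\tau_-}$ for all $j$ and all $a\in\mathcal A$ supported in $B$.

On $\Omega_0$, we have $|\ell_\tau-\ell_\tau^0|\le1$ for all $\tau\ge\tau_-$.

**Lemma 5.2.** *(i) If $S$ is the squared norm of a possibly noncentered Gaussian vector and $Q=\mathbb ES$, then for $x>0$,*

$$\mathbb P(S>x)\le2e^{-x/(4Q)}\quad\text{and}\quad\mathbb E\min(S,x)\ge\min(Q,x)/3 .$$

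*(ii) If $j$ is not exceptional and $q_j(a)\ge\tau_-$, then $\mathbb P(S_j^0(a)\le x\mid\mathcal H)\le12x/q_j(a)$.*

**Lemma 5.3.** *There is an event $\Omega_1\subset\Omega_0$ with $\mathbb P(\Omega_1^c)\le M^{-K/10}$ on which $(\tau',m',a')$ is a triple and*

$$
\operatorname{Crit}_{\tau'}(m',a')\le3\Gamma,\qquad\Psi(\tau',a')\le7\Gamma,
$$
$$
\tau'\Psi(\tau',a')\le\sum_jQ_j(a_*)+2\tau'\operatorname{pen}_K(m_*).
$$

**Step 4: from $\Psi$ to the risk.** Let $L_2=K^2\log M$. For a given triple, call channel $j$ *quiet* if $Q_j(a)\le48\tau$, and *loud* if $Q_j(a)>L_2\tau$. Let $\beta=\beta(\tau,a)$ be the number of loud channels.

By Lemma 5.2(i), a loud channel contributes at least $L_2/3$ to $\Psi$. Integrating the tail bound, any other channel contributes at least $Q_j/\tau-8L_2e^{-L/(16L_2)}\ge Q_j/\tau-1/M$. Therefore

$$
\sum_{j\text{ not loud}}Q_j(a)/\tau+L_2\beta/3\le\Psi(\tau,a)+1 .\tag{13}
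$$

The discarding rule can make two costly errors: removing a quiet channel and keeping a loud one. We measure them by

$$
\phi_j(\tau,a)=48\cdot\mathbf 1\{j\text{ quiet},\ S_j^0(a)>L_1\tau/2\}+\frac{4q_j(a)}\tau\,\mathbf 1\{j\text{ loud},\ S_j^0(a)\le2L_1\tau\},
$$

with $\phi_j=0$ for exceptional channels. For each triple, Lemma 5.2 gives

$$
\mathbb E[\phi_j(\tau,a)\mid\mathcal H]\le1/M+96L_1\mathbf 1\{j\text{ loud}\}.\tag{14}
$$

Here part (ii) of the lemma is used when $q_j(a)\ge\tau$; otherwise the second term of $\phi_j$ is at most $4$. The next lemma transfers (14) to the selected triple.

**Lemma 5.4.** *We have*

$$
\mathbb E\Big[\tau'\sum_j\phi_j(\tau',a')\mathbf 1_{\Omega_1}\Big]\le CL_1\,\mathbb E\big[\tau'\beta(\tau',a')\mathbf 1_{\Omega_1}\big]+C\operatorname{pen}_K(\emptyset)R_*/\Gamma .
$$

On $\Omega_1$, apply the discarding rule to $(\tau',a')$. Let $k$ be the number of discarded channels, so that $k+1\le\Gamma/2$, and put

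$$
Y=\Big(1-\frac{k+1}\Gamma\Big)^{-2}\sum_{j\text{ kept}}q_j(a')\ \ge0 .
$$

Let $\Omega=\Omega_1\cap\Omega_2$, so that $\mathbb P(\Omega^c)\le3M^{-A}$. We claim that $R(\tilde a)\le Y+R_*/M$ almost surely on $\Omega$.

This is clear if step 0 applies, and it follows from (7) and (9) if $\hat\tau<\tau_-$. Otherwise $\hat\tau=\tau'\le R_*$ and $\hat a=a'$, so $g$ vanishes on $H$ by (9). Since $g^2\le w\hat a^2$, (2) gives

$$\int g^2d\mu\le\sum_{j\text{ kept}}q_j(a')+M^{3-K}\mu(H^c).$$

The claim now follows from (6), (7) and (8).

It remains to bound $Y$. The sum in (13) is at most $8\Gamma$, and $(1-x)^{-2}\le1+6x\le4$ on $[0,1/2]$. Hence

$$
\frac Y{\tau'}\le\sum_{j\text{ kept, not loud}}\frac{Q_j(a')}{\tau'}+48(k+1)+4\sum_{j\text{ kept, loud}}\frac{q_j(a')}{\tau'} .
$$

A discarded channel that is neither quiet nor loud removes at least $48$ from the first sum. This pays for its share of $48k$. Using (13) and the definition of $\Omega_0$, we get

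$$
Y/\tau'\le\Psi-(L_2/3-48)\beta+\sum_j\phi_j+C,
$$

with all terms evaluated at $(\tau',a')$. Multiply by $\tau'\mathbf 1_{\Omega_1}$ and take expectations. Since $L_2=KL_1$, the negative term absorbs the first term of Lemma 5.4 when $K$ is large. Lemma 5.3 and (12) then give

$$\mathbb E[Y\mathbf 1_{\Omega_1}]\le R_*+C\operatorname{pen}_K(m_*)R_*/\Gamma,$$

which proves (5).

**Step 5: the case $n\ge3$.** Now $\nu=3$. Let $y\ge1$. We use (7), the bound $\hat\tau\le V$, Lemma 5.2(i) for $V$, and Lemma 5.1 with $(yR_*,y^8)$ in place of $(\tau,y)$. They give

$$
\mathbb P\big(R(\tilde a)>y^9M^{A_0+3}R_*\big)\le2e^{-y/8}+y^{-12}\le Cy^{-12}.
$$

This tail has exponent $4/3$. Integrating it yields

$$\mathbb E[R(\tilde a)\mathbf 1_{\Omega^c}]\le CM^{A_0+3}R_*\,\mathbb P(\Omega^c)^{1/4}\le CR_*/M .\qquad\square$$

### 5.2 Proofs of the lemmas

**Proof of Lemma 5.1.** Partition the frequency domain into $M^{7d}$ cubes of side $2\pi M^{-7}$. Fix a cube $E$ and a group. Put $E^\pm=E\cup(-E)$, and assume that $\mu_E=\mu(E^\pm)>0$.

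Suppose that a filter $b$ witnesses that $E$ meets $\mathcal U_\tau$. Its symbol varies by at most $\|b\|_1\cdot N\cdot2\pi M^{-7}\le M^{-2}/2$ on $E$. It therefore has constant sign and modulus at least $M^{-2}/2$ on $E^\pm$.

Put

$$z_i=\mu_E^{-1/2}X_i^{E^\pm}[0],\qquad\eta[t]=\mu_E^{-1/2}\int_{E^\pm}\cos(t\cdot\omega)\,d\mu(\omega).$$

The $z_i$ are standard Gaussian and independent of the fields $X_i-z_i\eta$. Condition on these fields. Suppose that two values $z,z'\in\mathbb R^\nu$ produce data $X,X'$ with witnesses $b,b'$. Since convolutions commute,

$$
(z_i-z_i')\,(b*b'*\eta)[0]=\big(b'*(b*X_i)\big)[0]-\big(b*(b'*X_i')\big)[0].
$$

The right-hand side has modulus at most $2M^3\sqrt\tau$. Moreover,

$$|(b*b'*\eta)[0]|=\mu_E^{-1/2}\Big|\int_{E^\pm}bb'\,d\mu\Big|\ge\sqrt{\mu_E}\,M^{-4}/4 .$$

All values of $z$ that admit a witness thus lie in a cube of side $8M^7\sqrt{\tau/\mu_E}$. Its Gaussian measure is at most $(M^{16}\tau/\mu_E)^{\nu/2}$.

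Let $H$ be the union of the sets $E^\pm$ with $\mu_E>yM^{14d+18}\tau$. Then $\mu(H^c)\le yM^{A_0}\tau$. A union bound over at most $M^{7d+1}$ pairs of a cube and a group gives the probability estimate. $\square$

**Proof of Lemma 5.2.** (i) Diagonalize the covariance, and let $\lambda_r$ be the variances and $\gamma_r$ the means of the coordinates. For $s=1/(4Q)$,

$$
\mathbb Ee^{sS}=\prod_r(1-2s\lambda_r)^{-1/2}\exp\frac{s\gamma_r^2}{1-2s\lambda_r}\le e^{2sQ}\le2,
$$

which gives the tail bound. Next, $\mathbb ES^2\le3Q^2$ and $\min(S,x)\ge S-S^2/(4x)$, so $\mathbb E\min(S,3Q/2)\ge Q/2$. The second bound follows because $x\mapsto\mathbb E\min(S,x)$ is concave and nondecreasing.

(ii) Write $S_j^0(a)$ as the average over $t\in3B$ of

$$s_t=(\nu G)^{-1}\sum_{i\in\text{group}}|\gamma_{i,t}+\zeta_{i,t}|^2,$$

where $\gamma_{i,t}$ is $\mathcal H$-measurable and $\zeta_{i,t}=(\psi_c*a*X_i^{I_c\setminus H})[t]$. We have $\mathbb E|\zeta_{i,t}|^2=Gq_j$. If $S_j^0\le x$, at least half of the $s_t$ are at most $2x$. By Markov's inequality, it suffices to prove that $\mathbb P(s_t\le2x\mid\mathcal H)\le6x/q_j$.

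Suppose that $\nu\ge2$. The real or the imaginary part of $\zeta_{i,t}$ has variance at least $Gq_j/2$. Two independent copies of this part have a joint density bounded by $1/(\pi Gq_j)$. The probability is therefore at most $2\nu x/q_j$.

Suppose that $n=1$. Since $j$ is not exceptional, (2) gives $|\psi_c(\omega)\psi_c(-\omega)|\le M^{-K/2}$ everywhere. By (8), $|\mathbb E\zeta_{1,t}^2|\le M^{2-K/2}\mu(H^c)\le q_j/2$. The covariance matrix of the real and imaginary parts then has eigenvalues at least $q_j/4$, and the probability is at most $4x/q_j$. $\square$

**Proof of Lemma 5.3.** We first bound $\mathbb P(\Omega_0^c)$. For a uniform variable $U$, we have $\mathbb P(\lfloor x+U\rfloor\ne\lfloor x'+U\rfloor)\le|x-x'|$. Summing over the data and the scales and using (8), the first condition fails with probability at most $4M^{1+3A-K}$. For the second condition,

$$
\sup_a\big|S_j(a)^{1/2}-S_j^0(a)^{1/2}\big|^2\le M^4\max_{i,\,t\in4B}\big|(\psi_c*X_i^{H^c\setminus I_c})[t]\big|^2 .
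$$

By (2) and (8), the right-hand side has mean at most $M^{5+6A-K}\tau_-$. Markov's inequality and a union bound over $j$ give $\mathbb P(\Omega_0^c)\le M^{-K/2}$.

Next, we need a deviation inequality. The channels split into $\chi$ classes, within each of which the $\xi_j$ are independent. Let $D_j$ be a function of $\mathcal H$ and $\xi_j$ with $|D_j|\le1/s$. Apply the bound $e^y\le1+y+y^2$, valid for $|y|\le1$, within each class, and Hölder's inequality across classes. With conditional probability at least $1-e^{-x}$,

$$
\sum_jD_j\le\sum_j\mathbb E[D_j+sD_j^2\mid\mathcal H]+\chi x/s .\tag{15}
$$

We apply (15) twice to each triple $(\tau,m,a)$, with $x=x_m$. The choice $D_j=-\min\{S_j^0(a)/\tau,L\}$ and $s=1/(2L)$ gives

$$
\Psi(\tau,a)\le2\ell_\tau^0(a)+4\chi Lx_m .\tag{16}
$$

For the second application, write $S_j^0(a)/\tau=\|y\|^2$, where the vector $y$ is linear in $a$. Let $y_*$ be the vector associated with $a_*$. With $f=\min(\|\cdot\|^2,L)$, take

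$$
D_j=f\Big(\frac{y+y_*}2\Big)+\frac12f(y_*)-\frac32f(y).
$$

If $\|y\|^2\le L$, the parallelogram identity gives $D_j\le\|y_*\|^2-\|y\|^2-\|y-y_*\|^2/4$. If $\|y\|^2>L$, then $D_j\le\|y_*\|^2/2-L/2$. Also $D_j^2\le4Lf(y-y_*)$, because $f$ is $2\sqrt L$-Lipschitz with values in $[0,L]$. In both cases,

$$
D_j+\frac{D_j^2}{16L}\le\|y_*\|^2-\min(\|y\|^2,L/4).
$$

With $s=1/(16L)$, inequality (15) becomes

$$
\ell_\tau^0\Big(\frac{a+a_*}2\Big)+\frac12\ell_\tau^0(a_*)-\frac32\ell_\tau^0(a)\le\sum_j\frac{Q_j(a_*)}\tau-\Psi(\tau,a)+16\chi Lx_m .\tag{17}
$$

Let $\Omega_1$ be the part of $\Omega_0$ on which (16) and (17) hold for all triples, $V\le KR_*\log M$, and

$$
\operatorname{Crit}_{\tau'}(m',a')\le\Phi_{\tau'}+Lx_{m'} .\tag{18}
$$

A candidate $(m,a)$ that violates (18) is drawn with probability at most $e^{-x_m}$. There are at most $C\log M$ scales in $[\tau_-,\tau_+]$. By (10) and Lemma 5.2(i), $\mathbb P(\Omega_1^c)\le M^{-K/10}$.

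We now work on $\Omega_1$. By (12), $\tau'\le\tau_+$, so $(\tau',m',a')$ is a triple. By (18), its criterion satisfies $\operatorname{Crit}\le2\Gamma+\operatorname{Crit}/K$, whence $\operatorname{Crit}\le3\Gamma$. Then (16) gives $\Psi\le2\operatorname{Crit}+2\le7\Gamma$.

Finally, $|a_**X|^2\le MV\le M^{3A+2}\tau_-\le M^{2K}\tau'$. Hence $a_*\in\mathcal D_{\tau',m_*}$, and by convexity $(a'+a_*)/2\in\mathcal D_{\tau',m'\cup m_*}$. Put $e=\operatorname{pen}_K(m_*)+Lx_{m'}+3$. By (11), (18) and the subadditivity of $\operatorname{pen}_K$,

$$
\ell^0_{\tau'}(a')\le\ell^0_{\tau'}\Big(\frac{a'+a_*}2\Big)+e,\qquad
\ell^0_{\tau'}(a')+\operatorname{pen}_K(m')\le\ell^0_{\tau'}(a_*)+e .
$$

The left-hand side of (17) at $(\tau',a')$ is thus at least $\operatorname{pen}_K(m')/2-3e/2$. For $K\ge36\chi$, the term $\operatorname{pen}_K(m')/2$ absorbs all multiples of $Lx_{m'}$. This gives the last inequality of the lemma. $\square$

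**Proof of Lemma 5.4.** Call a triple *admissible* if $\Psi\le7\Gamma$. This property is $\mathcal H$-measurable, and by (13) it implies $L_1\beta\le\Gamma$. Below, $\sum'$ runs over admissible triples.

Given the fields and the $U_i$, the probability of selecting $(\tau,m,a)$ is $\pi_\tau p_\tau(m,a)$, where $\pi_\tau$ is the length of the interval

$$
\{u\in[1,2]:\ \Phi_\tau\le u\Gamma<\Phi_{\tau''}\text{ for all scales }\tau''\in[\tau_-,\tau)\}.
$$

Fix $j$, and replace $\xi_j$ by an independent copy. Mark the resulting quantities with a check. At most $\chi$ of the functions $S^0_{j'}$ change. On $\Omega_0\cap\check\Omega_0$, the candidates at scales $\tau\ge\tau_-$ are unchanged, and their criteria move by at most $\chi L+2\le2\chi L$. Hence

$$
p_\tau\le e^{4\chi}\check p_\tau,\qquad\pi_\tau\le\check\pi_\tau+4\chi L/\Gamma .
$$

By (8), every triple satisfies $\tau\phi_j\le M^{3A+3}R_*$. It follows that

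$$
\mathbb E[\tau'\phi_j(\tau',a')\mathbf 1_{\Omega_1}]\le e^{4\chi}\,\mathbb E\Big[\mathbf 1_{\check\Omega_0}{\sum}'\Big(\check\pi_\tau+\frac{4\chi L}\Gamma\Big)\check p_\tau(m,a)\,\tau\phi_j(\tau,a)\Big]+M^{3A+3}R_*\mathbb P(\Omega_0^c).
$$

Given $\mathcal H$, the variable $\phi_j(\tau,a)$ is a function of the original $\xi_j$. It is therefore independent of all checked quantities, and we may replace it by the bound (14). We may then remove the checks, since resampling preserves the conditional law of the fields. Summing over $j$, the left-hand side of the lemma is at most

$$
e^{4\chi}\,\mathbb E\Big[\mathbf 1_{\Omega_0}{\sum}'\Big(\pi_\tau+\frac{4\chi L}\Gamma\Big)p_\tau(m,a)\,\tau\,(1+96L_1\beta)\Big]+\frac{R_*}M .
$$

Here $1+96L_1\beta\le97\Gamma$, and the scales sum to at most $2\tau_+$. The part containing $4\chi L/\Gamma$ is therefore at most $CL\tau_+\le C\operatorname{pen}_K(\emptyset)R_*/\Gamma$. The part containing $\pi_\tau$ is at most

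$$C\,\mathbb E\big[\tau'(1+L_1\beta(\tau',a'))\mathbf 1_{\Omega_1}\big]+C\Gamma\tau_+\mathbb P(\Omega_1^c).$$

We conclude with (12) and Lemma 5.3. $\square$

### 5.3 Proof of Proposition 3.2

Let $\xi$ be a standard white noise, and let $Z_0,Z_1,Z_2$ be standard Gaussian variables, all independent. Put

$$
X[t]=\xi[t]+\delta^{-5/2}\big(Z_0+Z_1\cos\delta t_1+Z_2\sin\delta t_1\big).
$$

Symbols in $\mathcal A_m$ depend only on $\omega_1$, and

$$R(a)=\int a^2+\delta^{-5}\big(a(0)^2+a(\delta)^2\big).$$

The filter $a^\circ=(2-2\cos\omega_1)^2/6$ belongs to $\mathcal A_m$, and $R(a^\circ)\to35/18<2$ as $\delta\to0$.

The event $\{Z_1(Z_0+Z_1)<0\}$ has probability $1/4$. On it, for small $\delta$, the number $\alpha=(Z_0+Z_1)/(Z_0+Z_1\cos\delta)$ lies in $(0,1)$ and equals $1-O(\delta^2)$. The filter $1-\alpha\cos\omega_1\in\mathcal A_m$ maps $X-\xi$ to

$$\delta^{-5/2}(1-\alpha\cos\delta)\big(Z_1(\cos\delta t_1-1)+Z_2\sin\delta t_1\big),$$

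which is $O(\delta^{1/2})$ on the fixed window. Hence $\limsup_{\delta\to0}\gamma(\hat a)\le v_1$, where $v_1$ is the mean square on $W$ of $\xi$ filtered by $1-\cos\omega_1$.

Suppose that $R(\hat a)$ stays bounded along a sequence $\delta\to0$. Then $\hat a(0)$ and $\hat a(\delta)$ are $O(\delta^{5/2})$. Every limit point $a$ of $\hat a$ satisfies $a(0)=a''(0)=0$, which forces $a=a^\circ$. Moreover, $\hat a*(X-\xi)$ is constant on $W$ up to $O(\delta)$. Along this sequence, $\liminf\gamma(\hat a)\ge v_2$, where $v_2$ is the empirical variance of $a^\circ*\xi$ on $W$.

As the window grows, $v_1\to3/2$ and $v_2\to35/18$ in probability. For a large window, the event $\{v_1<v_2\}$ thus has probability at least $4/5$, and it is independent of $(Z_0,Z_1)$. On the intersection of the two events, $R(\hat a)\to\infty$. $\square$

### 5.4 Proof of Theorem 3.3

Write $\varphi=\varphi_{\max}(\Sigma)/(n|W|)$ and $v=\rho^2\varphi$. Let $\zeta$ be the symmetric bilinear form associated with the quadratic form $\gamma-R$.

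For fixed filters $b$ and $c$, the variable $\zeta(b,c)$ is a centered quadratic form in standard Gaussian variables. Convolution by $c$, from $\ell^2(\Lambda)$ to $\ell^2(W)$, has norm at most $\|c\|_\infty$. The matrix $F$ of this form therefore satisfies

$$\|F\|_{\rm HS}\le\|c\|_\infty\sqrt{\varphi R(b)},\qquad\|F\|_{\rm op}\le\varphi\|b\|_\infty\|c\|_\infty .$$

Such a form exceeds $2\|F\|_{\rm HS}\sqrt x+2\|F\|_{\rm op}x$ with probability at most $e^{-x}$. This is [7, Lemma 1], in the signed version stated in [16, Sect. 8].

Fix $m\in\mathcal M$ and $y>0$. For $m'\in\mathcal M$, put

$$x=x(m')=5(d_m+d_{m'}+2)+1+\Delta_{m'}+y .$$

The linear span of $\mathcal A_m\cup\mathcal A_{m'}$ has dimension at most $d_m+d_{m'}+2$. On this span, consider the two norms $\sqrt{\varphi xR(b)}+\varphi x\|b\|_\infty$ and $\|c\|_\infty$. Each unit ball has a $1/4$-net of at most $9^{d_m+d_{m'}+2}$ points. The supremum of $|\zeta|$ over the two balls is at most twice its maximum over the nets. With probability at least $1-e^{-y}$, we thus have, for all $m'$ and all $b,c$ in the corresponding span,

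$$
|\zeta(b,c)|\le4\|c\|_\infty\big(\sqrt{\varphi xR(b)}+\varphi x\|b\|_\infty\big).\tag{19}
$$

Let $\hat m$ be the selected model and $b=\hat a-a_m$. Compare $\hat a$ with $(\hat a+a_m)/2\in\mathcal A_{\hat m\cup m}$ and with $a_m$:

$$
\gamma(\hat a)\le\gamma\Big(\frac{\hat a+a_m}2\Big)+\operatorname{pen}(m),\qquad
\gamma(\hat a)+\operatorname{pen}(\hat m)\le\gamma(a_m)+\operatorname{pen}(m).
$$

Add half of the second inequality to the first. The parallelogram identity gives

$$
\gamma(\hat a)-\gamma(a_m)+\tfrac14\gamma(b)\le\tfrac32\operatorname{pen}(m)-\tfrac12\operatorname{pen}(\hat m).
$$

The left-hand side equals $R(\hat a)-R(a_m)+R(b)/4+\zeta(b,c)$, where $c=(5\hat a+3a_m)/4$. Since $\|b\|_\infty$ and $\|c\|_\infty$ are at most $2\rho$, (19) with $x=x(\hat m)$ yields

$$|\zeta(b,c)|\le8\sqrt{vxR(b)}+16vx\le R(b)/4+80vx .$$

The term $\operatorname{pen}(\hat m)/2$ absorbs $400v(d_{\hat m}+1)+80v\Delta_{\hat m}$. With probability at least $1-e^{-y}$, we are left with

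$$
R(\hat a)-R(a_m)\le\tfrac32\operatorname{pen}(m)+400v(d_m+1)+80v(1+y).
$$

We integrate in $y$ and use $560v(d_m+1)\le\operatorname{pen}(m)/2$. $\square$

## References

[1] S. Arlot. Minimal penalties and the slope heuristics: a survey. *J. Soc. Française de Statistique*, 2019. arXiv:1901.07277.

[2] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.

[3] J. Besag. Statistical analysis of non-lattice data. *The Statistician* 24, 1975.

[4] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

[5] C.-K. Ing and C.-Z. Wei. Order selection for same-realization predictions in autoregressive processes. *Ann. Statist.* 33, 2005.

[6] A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: oracle inequalities. *Appl. Comput. Harmon. Anal.* 27, 2009.

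[7] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

[8] G. Lecué and P. Rigollet. Optimal learning with Q-aggregation. *Ann. Statist.* 42, 2014.

[9] W. S. Lee, P. Bartlett and R. Williamson. The importance of convexity in learning with squared loss. *IEEE Trans. Inform. Theory* 44, 1998.

[10] M. Lerasle and D. Y. Takahashi. Sharp oracle inequalities and slope heuristic for specification probabilities estimation in discrete random fields. *Bernoulli* 22, 2016.

[11] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[12] D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

[13] F. Riesz and B. Sz.-Nagy. *Functional Analysis*. Ungar, 1955.

[14] R. Shibata. Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Ann. Statist.* 8, 1980.

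[15] N. Verzelen. Adaptive estimation of stationary Gaussian fields. *Ann. Statist.* 38, 2010. arXiv:0901.2212.

[16] N. Verzelen. Data-driven neighborhood selection of a Gaussian field. *Comput. Statist. Data Anal.* 54, 2010. arXiv:0901.2213.

[17] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B* 44, 1981.
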